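\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\wto}{\rightharpoonup}
\title{Long time dynamics of asymmetrically diluted \\ high order neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlap of an extremely diluted asymmetric neural network obeys a mean field map, which high order synapses can make chaotic. The usual derivation is limited to times of order $\ln N$ and to initial states independent of the wiring. We prove that, as $N\to\infty$, the map holds in time average along every trajectory, however long, and hence on every attractor. The result concerns the parallel dynamics, with or without thermal noise, of neurons with finitely many states. Their rules must be independent, identically distributed, symmetric in law in their inputs, and continuous on average. This includes Kauffman networks and diluted Hebbian networks of any order, with connectivity and number of patterns fixed as $N\to\infty$. Their long time statistics are therefore close to invariant measures of the map. For noiseless diluted networks we prove a converse: every ergodic invariant measure is approximated by a cycle once an arbitrarily small fraction of the neurons is driven from outside.
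\end{abstract}

\section{INTRODUCTION}

Asymmetric dilution is the classical way of making the dynamics of a neural network solvable. Derrida, Gardner and Zippelius (DGZ) \cite{dgz} observed that if each of $N$ neurons reads $C$ others at random, the ancestors of a neuron form a tree. Its inputs are then independent, and the overlap with a memory obeys a closed recursion $m(t+1)=f(m(t))$. The same argument justifies the annealed approximation for Kauffman networks \cite{dp,dw,hn}. With high order synapses the map can be chaotic \cite{wang}. Lemke, Arenzon and Tamarit \cite{lat} found such a phase for a fourth order correction to the Hopfield model. They interpreted it as a form of retrieval and asked whether control of chaos \cite{ogy} could enlarge the retrieval region.

These phase diagrams describe the attractors of the map, and the tree argument does not connect them with the attractors of the network. It stops after about $\ln N/\ln C$ steps. It cannot be restarted, because by then the state depends on the wiring, and states adapted to the wiring can violate the recursion by an amount of order one. When $f$ is chaotic there is a further difficulty: a sampling error $N^{-1/2}$ becomes macroscopic in a time of order $\ln N$. Beyond that time one can only hope to compare statistics, that is, to compare the network with the invariant measures of $f$.

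Several partial results are available. Fixed points and cycles of a given length can be counted \cite{st,marcus}. The ordered regime of Boolean networks has been treated rigorously \cite{lynch}. Activity is known to persist for very long times in the threshold contact process, a monotone stochastic substitute for the Kauffman model \cite{cd}. Large deviation methods control asymmetric networks on fixed time intervals \cite{bag,ms}. Long cycles and stationary states have been studied by annealed and cavity approximations \cite{bp,torrisi}. None of these works controls attractors of unbounded length outside the ordered regime.

Here we prove that, with probability exponentially close to one, {\em every} trajectory of the network obeys the mean field map at all but a small fraction of its steps. No stability or monotonicity of the map is assumed, and no noise is needed. We assume parallel updating, finitely many neuron states, and independent, identically distributed rules with a symmetry and a continuity property. For Hebbian networks we let $N\to\infty$ before $C\to\infty$. The conclusion survives arbitrary interventions on a small fraction of the neurons. For noiseless diluted networks with such interventions it is optimal, since all ergodic invariant measures then occur.

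Section \ref{model} defines the networks. Section \ref{dyn} contains the main argument, and section \ref{results} draws the theorems from it. Section \ref{conc} discusses what remains open.

\section{THE MODEL}
\label{model}

Each neuron takes values in a finite ordered alphabet $A$. We identify a letter with a vertex of the simplex $\Delta\subset\mathbb R^A$ of probability vectors, and write $\|\cdot\|$ for the total variation norm. For states $Q^1,\dots,Q^k\in A^N$, let $L(Q^1,\dots,Q^k)$ be the law of $(Q^1_i,\dots,Q^k_i)$ when the neuron $i$ is chosen uniformly. Let $d(S,S')$ be the fraction of neurons at which two states differ.

The rule of neuron $i$ is a map $F_i:A^N\to\Delta$. The rules are drawn once, independently and from the same law, and we assume:
\begin{itemize}
\item[(H1)] The law of $F_i$ is invariant under permutations of its $N$ arguments.
\item[(H2)] $\mathbb E\|F_i(S)-F_i(S')\|\le\omega(d(S,S'))$ for all fixed $S,S'$. Here $\omega$ is continuous, nondecreasing and independent of $N$, with $\omega(0)=0$.
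\end{itemize}
For $x\in\Delta$ and $u\in(0,1]$, let $q(x,u)$ be the first letter at which the cumulative sum of $x$ reaches $u$. The parallel dynamics is
\begin{equation}
S_i(t+1)=q\big(F_i(S(t)),V_i(t)\big),
\label{update}
\end{equation}
where the noise variables $V_i(t)$ are independent and uniform on $(0,1]$. The network is {\em noiseless} if the rules take values in $A$. Its attractors are then cycles. A {\em $\delta$-trajectory} is a sequence of states in which, at each step, (\ref{update}) fails for at most $\delta N$ neurons. These neurons and their values may be chosen with full knowledge of the network.

A {\em probe} is a state $Q$ submitted to the network with its own independent noise vector $V$. Its {\em answer} is the state $R_i=q(F_i(Q),V_i)$. For $k$ fixed probes, the vectors $(R^1_i,\dots,R^k_i)$ are independent and identically distributed over $i$. By (H1) their law depends only on $L(Q^1,\dots,Q^k)$, and we call it $\Phi_k(L(Q^1,\dots,Q^k))$. The mean field map is $\Phi=\Phi_1$. The macroscopic state and its defect at time $t$ are
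\begin{equation}
\rho(t)=L(S(t)),\qquad e(t)=\|\rho(t+1)-\Phi(\rho(t))\|\le1 .
\end{equation}

We call the network {\em diluted} if each neuron draws $K$ inputs independently and uniformly, and applies to them an independent random function $A^K\to\Delta$. Neither $K$ nor the law of this function depends on $N$. Then $\omega(d)=Kd$, and each $\Phi_k$ is a polynomial independent of $N$. The hypotheses also hold if each neuron keeps each of its possible synapses independently, with a bounded mean number of inputs. They hold as well for the fully connected rule ${\rm sign}(h+N^{-1/2}\sum_jJ_{ij}S_j)$ with independent standard Gaussian $J_{ij}$.

Our main example is the diluted Truncated model of \cite{lat}. It has spins $\sigma_i=\pm1$ and $P=\lfloor\alpha C\rfloor$ independent unbiased patterns $\xi^\mu$. Neuron $i$ draws a list $\partial i$ of $C$ neurons and a list $\partial'i$ of $C'=C^4$ pairs of neurons. Its field is
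\begin{equation}
h_i=\frac1C\sum_{j\in\partial i}J_{ij}\sigma_j-\frac{\varepsilon}{CC'}\sum_{j\in\partial i}\ \sum_{(k,l)\in\partial'i}J_{ijkl}\,\sigma_j\sigma_k\sigma_l ,
\label{field}
\end{equation}
with $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$ and $J_{ijkl}=\sum_{\mu\ne\nu}\xi_i^\mu\xi_j^\mu\xi_k^\nu\xi_l^\nu$. The new spin has mean $\tanh\beta h_i$, where $\beta=1/T$. At $T=0$ it is the sign of $h_i$, and each neuron breaks ties by its own fair coin, tossed once. For $\varepsilon=0$ this is the DGZ model with fixed connectivity. It is a diluted network on $A=\{\pm1\}^P\times\{\pm1\}$: the state of a neuron is $(\xi_i,\sigma_i)$, and its rule always outputs its own $\xi_i$.

In (\ref{field}) the two orders share the input $j$, whereas \cite{lat} describes independent dilutions. We make this choice because independent crosstalk terms would add their variances. The shared wiring produces the cancellation on which the map of \cite{lat} rests.

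\section{THE QUENCHED DYNAMICS}
\label{dyn}

An initial state carries at most $N\ln|A|$ units of information about the rules. This does not by itself limit the total defect, since the same information could be reused at every step. We show that a persistent defect would allow us to build a defective trajectory whose initial state can be read off its own future. Such a trajectory has almost no free information, and a counting argument excludes it.

The counting lemma below is a finite alphabet version of the entropy bounds of \cite{bag,ms} and of the cycle counts of \cite{st,marcus}. Passing to a limit object constrained by such a bound follows the spirit of \cite{bs}. We write $H$ for entropy and $D$ for relative entropy.

\begin{lemma}
\label{count}
Let $U_1,\dots,U_N$ be independent with law $\upsilon$ on a finite set $B$, and independent of the rules and of $k$ noise vectors. Let $\Gamma$ be a fixed family of at most $e^{bN}$ maps $B^N\times(A^N)^k\to(A^N)^k$. Call $Q=(Q^1,\dots,Q^k)$ consistent if its answers $R$, computed with those noise vectors, satisfy $Q=\gamma(U,R)$ for some $\gamma\in\Gamma$. Then, with probability at least $1-(N+1)^{|B||A|^k}e^{-sN}$, every consistent $Q$ satisfies
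\[
D\big(L(U,R)\,\big\|\,\upsilon\otimes\Phi_k(L(Q))\big)\le b+s .
\]
\end{lemma}

\begin{proof}
Fix $\gamma$ and an array $(u,r)$, and put $Q=\gamma(u,r)$. The event that $U=u$ and that the answers to $Q$ equal $r$ has probability
\[
\exp\Big[-NH(L(u,r))-ND\big(L(u,r)\,\|\,\upsilon\otimes\Phi_k(L(Q))\big)\Big].
\]
At most $e^{NH(\pi)}$ arrays have a given empirical law $\pi$, and there are at most $(N+1)^{|B||A|^k}$ such laws. Sum over $\gamma$ and over the arrays with $D>b+s$.
\end{proof}

The maps $\gamma$ need not be causal: the first probe may depend on later answers. We will also use that, for $\delta\le1/2$, there are at most $e^{\kappa(\delta)N}$ ways to overwrite at most $\delta N$ neurons, where
\[
\kappa(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\delta\ln|A| .
\]

\begin{proposition}
\label{window}
For every $\eta\in(0,1)$ there are $k$, $N_0$ and $\delta>0$, depending only on $|A|$, $\omega$ and $\eta$, with the following property. For $N\ge N_0$, with probability at least $1-e^{-\eta^2N/8}$ over the rules and the noise $V(0),\dots,V(k-1)$, every $\delta$-trajectory satisfies
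\begin{equation}
\sum_{t<n}e(t)\le\eta n\quad\text{for some }1\le n\le k .
\label{good}
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: restarted copies.} Fix functions $g_l:A^l\to\Delta$, $l\ge1$, with rational values, such that every rational valued function of finitely many coordinates occurs infinitely often in the list. Let $z_l\ge l$ be a common denominator of the values of $g_l$. Let the $U_i^l$ be new independent variables, uniform on $\{1/z_l,2/z_l,\dots,1\}$. Then $q(x,U^l_i)$ has law $x$ whenever $x$ is a value of $g_l$, and for all $x,x'\in\Delta$,
\begin{equation}
\mathbb P\big(q(x,U_i^l)\ne q(x',U_i^l)\big)\le|A|\,\big(\|x-x'\|+1/l\big).
\label{quant}
\end{equation}

Given a trajectory, regard $S(t)$ as a probe with noise $V(t)$, and call its answer $R(t)$. Copy number $l$ starts from
\begin{equation}
S_i^l(0)=q\big(g_l(R_i(0),\dots,R_i(l-1)),\,U_i^l\big)
\end{equation}
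and evolves with the same rules and its own noise. Thus $S^l(u+1)$ is the answer to the probe $S^l(u)$.

{\em Stage $k$} consists of the probes $S(t)$ and $S^l(u)$ with $t,u<k$ and $l\le k$, their answers, and $U^1,\dots,U^k$. Let $\LL_k$ be the joint empirical law of all these variables. Let $\MM_k$ be the mean field prediction for the $U^l$ and the answers, that is, the reference law in Lemma \ref{count}.

Choose $\delta_k\downarrow0$ with $\delta_k\le1/2$ and $k\kappa(\delta_k)\le1$. Choose $\theta\in(0,1/2)$ with $\kappa(\theta)\le\eta^2/4$. Let $E_k$ be the event that both of the following hold.
\begin{itemize}
\item[(i)] For every $\delta_k$-trajectory, $D(\LL_k\|\MM_k)\le\ln|A|+2$, where $\LL_k$ is restricted to the $U^l$ and the answers.
\item[(ii)] Let $l\le k$ and $\emptyset\ne W\subset\{1,\dots,k\}$, and let $Y(0),\dots,Y(k)$ be any exact trajectory run with the noise of copy $l$. If
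\[
Y_i(0)=q\Big(\frac1{|W|}\sum_{u\in W}Y_i(u),\,U_i^l\Big)
\]
for all but at most $\theta N$ neurons, then $\|L(Y(1))-\Phi(L(Y(0)))\|\le\eta/2$.
\end{itemize}

Both are instances of Lemma \ref{count}. In (i) the maps $\gamma$ are indexed by $S(0)$ and the overwritten values, so we take $b=\ln|A|+1$ and $s=1$. In (ii), for given $l$ and $W$, they are indexed only by the exceptional neurons and their values. We take $b=s=\eta^2/4$ and apply Pinsker's inequality. Hence $E_k$ has probability at least $1-e^{-\eta^2N/8}$ for large $N$.

It remains to show that for some $k$ the event $E_k$ implies (\ref{good}) for all $\delta_k$-trajectories. Suppose not. Then for each $k$ there are a network satisfying (H1) and (H2), a realization in $E_k$, and a $\delta_k$-trajectory violating (\ref{good}). The size of the network and the law of its rules may depend on $k$.

\medskip
{\em Step 2: the limit.} Along a subsequence, all finite dimensional marginals of $\LL_k$ and $\MM_k$ converge. The limits define measures $\LL$ and $\MM$ on countable products of finite sets. From now on each probe and each answer is a random variable with values in the vertices of $\Delta$. A pair of them is represented by their tensor product.

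Under $\LL$ we have $S(t+1)=R(t)$ almost surely, since $\delta_k\to0$. Under $\MM$ the $U^l$ are uniform, independent of one another, and independent of the answers. The limiting defects $e(t)=\|\langle R(t)\rangle_\LL-\langle R(t)\rangle_\MM\|$ satisfy
\begin{equation}
\frac1n\sum_{t<n}e(t)\ge\eta\qquad\text{for all }n\ge1 .
\label{bad}
\end{equation}

By lower semicontinuity, the bound (i) holds for every finite marginal of the limits, and hence for the limits themselves. So $\LL$ has a density with respect to $\MM$ on the $\sigma$-field generated by the answers and the $U^l$. Write $\wto$ for weak convergence in $L^2(\LL)$. We obtain:
\begin{itemize}
\item[($*$)] If uniformly bounded functions $Z_n$ of the answers and the $U^l$ tend weakly to zero in $L^2(\MM)$, then $Z_n\wto0$.
\end{itemize}
Indeed, boundedness gives $\langle Z_nw\rangle_\MM\to0$ for all $w\in L^1(\MM)$, and $w$ may contain the density as a factor.

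\medskip
{\em Step 3: two properties of weak convergence.}

(a) Let $Z_l$ be uniformly bounded functions of the answers and of $U^l$ alone, and let $\bar Z_l$ be the average of $Z_l$ over $U^l$. Then $Z_l-\bar Z_l\wto0$ as $l\to\infty$. This follows from ($*$), because these differences are pairwise orthogonal in $L^2(\MM)$.

(b) Let $Q_n$ and $\tilde Q_n$ be two sequences of probes, or two sequences of pairs of distinct probes, in which each probe occurs only finitely often. Let $R_n$ and $\tilde R_n$ be their answers. If $Q_n-\tilde Q_n\wto0$, then $R_n-\tilde R_n$ tends weakly to zero in $L^2(\MM)$, and hence in $L^2(\LL)$.

To prove (b), fix a finite set $\mathcal Z$ of probes and take $n$ so large that $Q_n$ and $\tilde Q_n$ avoid it. In a finite network, suppose $\|L(Q_n,\mathcal Z)-L(\tilde Q_n,\mathcal Z)\|=d$. Permuting neurons within the level sets of $\mathcal Z$, we can make $\tilde Q_n$ agree with $Q_n$ outside $dN$ neurons. By (H1) and (H2), the predicted laws of the answers to $(Q_n,\mathcal Z)$ and to $(\tilde Q_n,\mathcal Z)$ differ by at most $2\omega(d)$. This inequality passes to the limit measures, where $d\to0$ as $n\to\infty$ by assumption. Hence $\langle(R_n-\tilde R_n)w\rangle_\MM\to0$ for every function $w$ of finitely many answers. By independence, $w$ may also depend on finitely many $U^l$. Such functions are dense in $L^2(\MM)$, which proves (b).

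\medskip
{\em Step 4: a recurrent profile.} Let $\mathcal K$ be the set of $\Delta$-valued measurable functions of $R(0),R(1),\dots$, with the weak topology of $L^2(\LL)$. It is compact and metrizable. Consider the sequence $(S(t),e(t))_{t\ge1}$ as a point of $(\mathcal K\times[0,1])^{\mathbb N}$, and average the point masses at its first $n$ shifts.

Any limit of these averages is a shift invariant probability measure, carried by the accumulation points of the shifts. By (\ref{bad}), it gives positive mass to the sequences whose first defect is at least $\eta$. By Poincar\'e's theorem almost every sequence is recurrent. Therefore there are $t_n\to\infty$, $u_j\to\infty$ and $X_0,X_1,\ldots\in\mathcal K$ such that
\begin{equation}
S(t_n+u)\wto X_u\ \ (u\ge0),\qquad\lim_ne(t_n)\ge\eta,\qquad X_{u_j}\wto X_0 .
\label{rec}
\end{equation}

Fix $0<\zeta<\theta|A|^{-3/2}$. By the Banach--Saks theorem, a subsequence of the $X_{u_j}$ has averages converging to $X_0$ in norm. So there is a finite set $W$ of positive integers with
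\begin{equation}
\frac1{|W|}\le\zeta^2,\qquad\Big\langle\Big|\frac1{|W|}\sum_{u\in W}X_u-X_0\Big|^2\Big\rangle_\LL\le\zeta^2 ,
\label{saks}
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\medskip
{\em Step 5: restarting from $X_0$.} Choose $l_1<l_2<\cdots$ with $g_{l_n}\to X_0$ in the norm of $L^2(\LL)$, and put $Y_n(u)=S^{l_n}(u)$. By (a), $Y_n(0)\wto X_0$. Applying (b) repeatedly to the probes $Y_n(u)$ and $S(t_n+u)$ gives
\begin{equation}
Y_n(u)\wto X_u\qquad(u\ge0).
\label{follow}
\end{equation}
The first application also shows that the mean of $Y_n(1)-R(t_n)$ tends to zero under both $\LL$ and $\MM$. The copies thus inherit the defect:
\begin{equation}
\lim_n\|\langle Y_n(1)\rangle_\LL-\langle Y_n(1)\rangle_\MM\|\ge\eta .
\label{inherit}
\end{equation}

We claim that, for $u\ge0$ and $v\ge1$,
\begin{equation}
Y_n(u)\otimes Y_n(u+v)\wto X_u\otimes X_{u+v} .
\label{pairs}
\end{equation}
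For $u=0$, property (a) lets us replace $Y_n(0)$ by $g_{l_n}$, because $Y_n(v)$ is an answer. Since $g_{l_n}$ converges in norm, the claim follows from (\ref{follow}).

Assume the claim for $u$. For fixed $n$, the product $Y_n(u)\otimes Y_{n'}(u+v)$ tends weakly to $Y_n(u)\otimes X_{u+v}$ as $n'\to\infty$. The weak topology is metrizable on bounded sets, so we can choose $n'=n'(n)>n$ with
\[
Y_n(u')\otimes Y_{n'}(u'+v)\wto X_{u'}\otimes X_{u'+v}\qquad\text{for }u'=u,\ u+1 .
\]
Apply (b) to the pairs $(Y_n(u),Y_n(u+v))$ and $(Y_n(u),Y_{n'}(u+v))$. This gives (\ref{pairs}) for $u+1$.

\medskip
{\em Step 6: closing the loop.} Let $\hat X_n=|W|^{-1}\sum_{u\in W}Y_n(u)$. Expand the square $|\hat X_n-X_0|^2$. Equations (\ref{follow}) and (\ref{pairs}) give the limits of all terms except the diagonal ones, and these contribute at most $1/|W|$. With (\ref{saks}) we get
\[
\limsup_n\,\big\langle|\hat X_n-g_{l_n}|^2\big\rangle_\LL\le2\zeta^2 .
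\]
Now apply (a) to the indicator of the event $q(g_{l_n},U^{l_n})\ne q(\hat X_n,U^{l_n})$, and use (\ref{quant}). We find
\begin{equation}
\limsup_n\,\LL\big(Y_n(0)\ne q(\hat X_n,U^{l_n})\big)\le|A|^{3/2}\zeta<\theta .
\label{closed}
\end{equation}

Fix $n$ so large that the probability in (\ref{closed}) is below $\theta$ and the defect in (\ref{inherit}) is above $\eta/2$. These strict inequalities involve finitely many coordinates. They therefore hold at stage $k$ for all large $k$ in our subsequence. The copy $l_n$ then contradicts (ii).
\end{proof}

\section{RESULTS}
\label{results}

We first join the short windows of Proposition \ref{window} into arbitrarily long ones.

\begin{theorem}
\label{main}
Consider independent, identically distributed rules satisfying (H1) and (H2). For every $\eta\in(0,1)$ there are $\delta>0$, $n_0$ and $N_0$, depending only on $|A|$, $\omega$ and $\eta$, such that for $N\ge N_0$ the following holds with probability at least $1-e^{-\eta^2N/64}$ over the rules.

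If the network is noiseless, every $\delta$-trajectory satisfies
\begin{equation}
\frac1n\sum_{t<n}\|\rho(t+1)-\Phi(\rho(t))\|\le\eta\qquad\text{for all }n\ge n_0 .
\label{average}
\end{equation}
If there is noise, then for almost every realization of it, the upper limit of this average as $n\to\infty$ is at most $\eta$ for every $\delta$-trajectory.
\end{theorem}

\begin{proof}
Use Proposition \ref{window} with $\eta/2$. Without noise its event depends only on the rules, and it applies from every starting time. Cut the first $n$ steps into consecutive blocks of length at most $k$ and mean defect at most $\eta/2$. Fewer than $k$ steps are left over, so $n_0=\lceil2k/\eta\rceil$ suffices.

With noise, call $t$ exceptional if the event of the proposition fails for $V(t),\dots,V(t+k-1)$. By Markov's inequality, outside a set of rules of probability $e^{-\eta^2N/64}$, a given time is exceptional with conditional probability at most $e^{-\eta^2N/64}$. Given the rules, these events are stationary with finite range of dependence. Their frequency is thus almost surely at most $e^{-\eta^2N/64}$, which is below $\eta/2$ for large $N$. Cut into blocks as before, skipping one step whenever a block would start at an exceptional time.
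\end{proof}

We compare probability measures on $\Delta$ in the Wasserstein distance.

\begin{corollary}
\label{invariant}
Consider a diluted network, and let $\eta>0$. For small enough $\delta>0$, with probability tending to one as $N\to\infty$, every limit point of $\lambda_n=n^{-1}\sum_{t<n}\delta_{\rho(t)}$, along every $\delta$-trajectory, is within $\eta$ of a $\Phi$-invariant measure.
\end{corollary}

\begin{proof}
The distance between $\lambda_n$ and its image under $\Phi$ is at most $1/n$ plus the mean defect. Since $\Phi$ is continuous and $\Delta$ is compact, a measure close enough to its own image is within $\eta$ of an invariant one.
\end{proof}

In particular, if $\Phi$ has only one invariant measure, all attractors have the same macroscopic statistics as $N\to\infty$.

The theorem also controls correlations. In the noiseless case, $k$ trajectories form one trajectory of a network on $A^k$, with modulus $k\omega$ and mean field map $\Phi_k$. They may be time shifts of a single trajectory. For example, in a Kauffman network with $K$ inputs and uniformly random Boolean functions, $\Phi_2$ sends the distance $d$ between two states to $\frac12[1-(1-d)^K]$. This map is increasing, so its invariant measures are carried by its fixed points. Hence, with probability tending to one, {\em every} pair of trajectories spends all but a vanishing fraction of its time near one of the distances predicted in \cite{dp}. This includes the chaotic regime $K\ge3$.

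We turn to the converse. The next lemma combines a second moment bound with concentration, a device due to Frieze \cite{frieze}.

\begin{lemma}
\label{fixed}
Let $B$ be finite, and let $G_1,\dots,G_N$ be independent, identically distributed maps $B^N\to B$. Suppose $G_i(S)$ has law $\Psi(L(S))$, with $\Psi$ continuous and independent of $N$. If $\Psi(\pi)=\pi$ and $\delta>0$, then with probability tending to one there is a state $S$ with $\|L(S)-\pi\|\le\delta$ and $G_i(S)=S_i$ for all but at most $\delta N$ neurons.
\end{lemma}

\begin{proof}
Fix a small $\zeta>0$. Independently with probability $\zeta$, replace each rule by a uniformly chosen constant. The new map $\Psi'$ has full support, and $\Psi'(\pi)\ge(1-\zeta)\pi$. Choose empirical laws $\pi_N\to\pi$, and let $Z$ count the fixed states of the modified network with law $\pi_N$. The computation in Lemma \ref{count}, applied to one state and to two states, gives for large $N$
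\[
\mathbb EZ\ge(N+1)^{-|B|}e^{-ND(\pi_N\|\Psi'(\pi_N))}\ge e^{-2\zeta N},\qquad\mathbb EZ^2\le(N+1)^{|B|^2}.
\]
By the Cauchy--Schwarz inequality, $\mathbb P(Z>0)\ge e^{-5\zeta N}$.

Let $Y$ be the least number of violated modified rules among the states of law $\pi_N$. Changing one rule changes $Y$ by at most one. By the bounded differences inequality \cite{mcd}, a deviation $s$ from $\mathbb EY$ in either direction has probability at most $e^{-2s^2/N}$. Since $\mathbb P(Y=0)\ge e^{-5\zeta N}$, we get $\mathbb EY\le N\sqrt{5\zeta/2}$. Thus, with probability tending to one, $Y\le2\sqrt\zeta N$ and at most $2\zeta N$ rules were replaced. Take $2\sqrt\zeta+2\zeta\le\delta$.
\end{proof}

\begin{theorem}
\label{converse}
Consider a noiseless diluted network, an ergodic $\Phi$-invariant measure $\lambda$, and $\delta>0$. With probability tending to one there is a periodic $\delta$-trajectory whose distribution of $\rho(t)$ over a period is within $\delta$ of $\lambda$. Its period does not depend on $N$, and all neurons outside one fixed set of size at most $\delta N$ obey their rules at every step.
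\end{theorem}

\begin{proof}
By the theorems of Birkhoff and Poincar\'e, there is an orbit segment $\rho_0,\dots,\rho_\tau$ of $\Phi$ such that $\|\rho_\tau-\rho_0\|\le\delta/3$ and the distribution of $\rho_0,\dots,\rho_{\tau-1}$ is within $\delta/3$ of $\lambda$. Take independent, identically distributed random maps $\chi_i:A\to A$ that turn a letter of law $\rho_\tau$ into one of law $\rho_0$, changing it with probability $\|\rho_\tau-\rho_0\|$. On $B=A^{\tau+1}$ put
\[
G_i(S^0,\dots,S^\tau)=\big(\chi_i(F_i(S^{\tau-1})),\,F_i(S^0),\dots,F_i(S^{\tau-1})\big).
\]
The corresponding map $\Psi$ preserves the compact convex set of laws with marginals $\rho_0,\dots,\rho_\tau$. By Brouwer's theorem it has a fixed point $\pi$ there. Under $\pi$, the first and last letters differ with probability at most $\delta/3$.

Apply Lemma \ref{fixed} with $\delta/3$. It gives states with $d(S^0,S^\tau)\le2\delta/3$ such that, outside a set of $\delta N/3$ neurons, $S_i^{t+1}=F_i(S^t)$ for all $t<\tau$. Repeating $S^0,\dots,S^{\tau-1}$ gives the required trajectory.
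\end{proof}

Together, these results determine what weak control can achieve in a noiseless diluted network. For every continuous function $\varphi$ on $\Delta$,
\begin{equation}
\sup_{\delta\text{-trajectories}}\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\varphi(\rho(t))\ \longrightarrow\ \max_{\lambda\text{ invariant}}\int\varphi\,d\lambda
\label{variational}
\end{equation}
in probability, as $N\to\infty$ and then $\delta\downarrow0$. Corollary \ref{invariant} gives the upper bound. Theorem \ref{converse} gives the lower bound, because the maximum is attained at an ergodic measure.

We now specialize to the network (\ref{field}), where interventions act only on the spins. Let $m\in\mathbb R^P$ be the vector of overlaps, and put $\gamma_\mu=1-\varepsilon(|m|^2-m_\mu^2)$. With $\xi$ uniform on $\{\pm1\}^P$ and $z$ an independent standard Gaussian, define
\begin{equation}
f(m)=\mathbb E\big[\xi\tanh\beta\bar h\big],\qquad\bar h=\sum_\mu\gamma_\mu m_\mu\xi^\mu+\sqrt\alpha\,(1-\varepsilon|m|^2)\,z .
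\label{map}
\end{equation}
At $T=0$ the hyperbolic tangent is replaced by the sign. With one nonzero overlap, (\ref{map}) is the map of \cite{lat}. Its zero temperature form is
\begin{equation}
f(m)={\rm erf}\Big[\frac{m}{\sqrt{2\alpha}\,|1-\varepsilon m^2|}\Big].
\label{erf}
\end{equation}
The absolute value is absent in \cite{lat}; it does not affect the evolution of $|m|$.

\begin{theorem}
\label{hebb}
Fix $\alpha>0$, $\varepsilon\in\mathbb R$, $T\ge0$ and $\eta,\zeta>0$. For every large enough $C$ there is $\delta>0$ such that, with probability tending to one as $N\to\infty$, every $\delta$-trajectory of the network (\ref{field}) satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}|m(t+1)-f(m(t))|\le\eta .
\]
At $T=0$, the terms with $|1-\varepsilon|m(t)|^2|<\zeta$ are left out of the sum.
\end{theorem}

\begin{proof}
Let $\rho$ be any law on $A$ with uniform pattern marginal. Its overlap vector $m(\rho)$ has norm at most one, by Bessel's inequality. In the computation of $\Phi(\rho)$, a neuron with patterns $\xi$ receives independent inputs $(\xi_j,\sigma_j)$ of law $\rho$. Its field is
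\[
h=\frac1C\sum_{j=1}^Cy_j,\qquad y_j=\sigma_j\sum_\mu\hat\gamma_\mu\xi^\mu\xi_j^\mu,\qquad\hat\gamma_\mu=1-\varepsilon\sum_{\nu\ne\mu}b_\nu .
\]
Here $b_\nu$ is an average of $C^4$ independent signs of mean $m_\nu^2$. Since $\mathbb E\sum_\nu|b_\nu-m_\nu^2|\le P/C^2$, we have $\max_\mu|\hat\gamma_\mu-\gamma_\mu|\le C^{-1/2}$ with probability tending to one as $C\to\infty$.

Condition on such $b_\nu$ and on $\xi$. The $y_j$ are then independent and identically distributed, with the following moments.
\begin{itemize}
\item The mean is $\sum_\mu\hat\gamma_\mu m_\mu\xi^\mu$. In $L^2(\xi)$ it is bounded and within $C^{-1/2}$ of $\sum_\mu\gamma_\mu m_\mu\xi^\mu$.
\item The second moment is $\sum_\mu\hat\gamma_\mu^2=P(1-\varepsilon|m|^2)^2+o(P)$.
\item The third absolute moment is $O(P^{3/2})$, by Khintchine's inequality.
\end{itemize}
Let $\phi$ be bounded with three bounded derivatives. Replacing the $y_j$ one at a time by Gaussians with the same mean and variance changes the expectation of $\phi(h)$ by $O(P^{3/2}/C^2)$. Hence $\mathbb E[\phi(h)|\xi]-\mathbb E[\phi(\bar h)|\xi]\to0$ in $L^2(\xi)$, uniformly in $\rho$.

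For $T>0$ take $\phi(h)=\tanh\beta h$. For $T=0$ and $|1-\varepsilon|m|^2|\ge\zeta/2$, the field $\bar h$ has a uniformly bounded conditional density, so we can squeeze the sign between smooth functions. In both cases Bessel's inequality gives $|m(\Phi(\rho))-f(m(\rho))|\le\eta/3$ for large $C$.

Now fix $C$. As $N\to\infty$, the pattern marginal of $\rho(t)$, which does not depend on $t$, tends to the uniform law. By uniform continuity, the last bound holds along the trajectory, for all retained terms, with $2\eta/3$ in place of $\eta/3$. Finally, $|m(\rho)-m(\rho')|\le2\sqrt P\,\|\rho-\rho'\|$, so it suffices to apply Theorem \ref{main} with tolerance at most $\eta/(6\sqrt P)$.
\end{proof}

Our last result compares the networks with and without the high order term.

\begin{corollary}
\label{phases}
{\rm(a)} Let $\varepsilon=0$, $\alpha>0$ and $T\ge0$. In the limits of Theorem \ref{hebb}, the time averages of $|f(m(t))-m(t)|$ and of $|m(t+1)-m(t)|$ tend to zero, uniformly over $\delta$-trajectories. If $T=0$ and $\alpha>2/\pi$, so does the time average of $|m(t)|$.

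{\rm(b)} Let $\varepsilon>1$, $\alpha>0$ and $T=0$, and let $C$ be large enough. For every $\delta>0$, with probability tending to one, there is a state with $m_1>\varepsilon^{-1/2}$ that becomes a fixed point when at most $\delta N$ neurons are clamped.
\end{corollary}

\begin{proof}
(a) Here $f(m)=\mathbb E[\xi\,g(\xi\cdot m)]$ with $g(x)=\mathbb E\tanh\beta(x+\sqrt\alpha z)$. Since $g$ is increasing, $f$ is the gradient of a convex function $\Lambda$. Convexity shows that $\mathcal E(m)=\Lambda(m)-|m|^2/2$ satisfies
\[
\mathcal E(f(m))-\mathcal E(m)\ge\tfrac12|f(m)-m|^2 .
\]
Since $|f|\le1$, the function $\mathcal E$ is $3$-Lipschitz on the ball of radius $2$. With probability tending to one, this ball contains all overlap vectors. Summing along the trajectory bounds the time average of $|f(m)-m|^2$ by $6\eta$, and the first two claims follow. At $T=0$ we have $|g(x)|\le\sqrt{2/(\pi\alpha)}\,|x|$. Bessel's inequality then gives $|f(m)|\le\sqrt{2/(\pi\alpha)}\,|m|$, which proves the last claim.

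(b) The map $\Phi$ commutes with reversing any pattern $\mu\ge2$, and with reversing the first pattern together with all spins. The laws invariant under these symmetries form a segment parametrized by $m_1$. So $\Phi$ induces a continuous map $f_C$ of $[-1,1]$. By the preceding proof, $f_C$ converges to (\ref{erf}) at every $m_1\ne\pm\varepsilon^{-1/2}$. We have $f(m)>m$ just above $\varepsilon^{-1/2}$, and $f(1)<1$. Hence, for large $C$, the map $f_C$ has a fixed point above $\varepsilon^{-1/2}$.

Apply Lemma \ref{fixed} to this fixed point with a small tolerance $\delta'$. The exceptional neurons may carry wrong pattern labels. Restore their labels, and clamp them together with all neurons that read them. With probability tending to one, the squared out-degrees sum to $O(N)$. By the Cauchy--Schwarz inequality, only $O(\sqrt{\delta'}N)$ neurons are then clamped. The overlap differs from that of the fixed point by $O(\delta')$.
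\end{proof}

Part (a) shows that no attractor of the DGZ network sustains macroscopic oscillations, and that weak control cannot maintain retrieval above $2/\pi$. Part (b) addresses the question raised in \cite{lat}. With the fourth order term, clamping a few neurons sustains a retrieval state at every load. We make no claim about its basin of attraction.

\section{CONCLUSIONS}
\label{conc}

For the networks of section \ref{model}, the mean field map remains valid in time average when $t\to\infty$ is taken before $N\to\infty$. This holds for every initial state and does not require noise. The attractors of a diluted network are thereby tied to the invariant measures of its map, whether that map is stable, periodic or chaotic. In the noiseless case, (\ref{variational}) shows that these measures describe exactly the best time averages attainable by controlling a small fraction of the neurons.

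Three questions remain open. First, the proof uses compactness and gives no explicit values for $n_0$, $N_0$ or $\delta$. For the same reason it keeps the number of patterns fixed as $N\to\infty$, and it does not cover the whole range $C\ll\ln N$. Second, a time average allows rare defective steps, which could carry a trajectory from one basin of the map to another. We have therefore not bounded the lifetime of a memory. Third, when the map is chaotic, we have not determined which invariant measure an uncontrolled network selects from a typical initial state. The physical measure of the map is the natural candidate. Theorem \ref{converse} shows that, without noise, no such selection can hold for all trajectories once a small fraction of the neurons may be driven.

\end{document}
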